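# The hard edge of the matrix model $WW^\dagger+i\epsilon VV^\dagger$: a weakly non-Hermitian limit that is not determinantal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the model $WW^\dagger+i\epsilon VV^\dagger$, where $W$ and $V$ are independent complex Gaussian matrices with $N$ rows and at least $N$ columns. Akemann suggested this form in 2002 for a complex extension of the chiral Gaussian Unitary Ensemble. All $k$-point functions are obtained at finite $N$, as integrals whose dimension depends only on $k$. For $W$ of size $N\times(N+a)$ with $a$ fixed, we compute their limit at the hard edge at weak non-Hermiticity. The same limiting point process arises from every independent anti-Hermitian perturbation of $WW^\dagger$ whose trace and operator norm tend to zero and whose Hilbert–Schmidt norm tends to a constant $\alpha>0$. It connects the Bessel process with the bulk process of Fyodorov, Khoruzhenko and Sommers. Unlike these two, it is not determinantal for any $\alpha>0$, and its points attract each other close to the edge.

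## 1. Introduction

A small anti-Hermitian perturbation pushes the eigenvalues of a Hermitian random matrix off the real axis. Weak non-Hermiticity is the regime in which they move by about one level spacing. Fyodorov, Khoruzhenko and Sommers (FKS) [1] found the correlations in this regime for the bulk of the Gaussian Unitary Ensemble (GUE). They are determinants of a deformed sine kernel.

The same question at the hard edge of the chiral ensemble (chGUE) was raised by Akemann [2], in view of QCD with a chemical potential. He defined a model of eigenvalues and suggested that a matrix behind it might have the form $WW^\dagger+iVV^\dagger$. The subject then took another route. Osborn [3] found a product of two correlated Gaussian matrices that is solved by Laguerre polynomials. Its weight contains a $K$-Bessel function and corrects the weight of [2], see [4]. Its weak limit is again determinantal [3, 5].

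We return to the matrix suggested in [2], with independent Gaussian $W$ and $V$. It is the literal chiral counterpart of the FKS model, with each GUE matrix replaced by a Wishart matrix. What does it do at the hard edge? In particular, is it in Osborn's class?

The closest earlier results are these.

- The macroscopic density of such sums can be approached by the method of Jarosz and Nowak [6]. Bousseyroux and Potters [7] derived the boundary of the spectrum for two Wishart matrices.
- Kozhan [8] found the joint eigenvalue density for rank one anti-Hermitian perturbations of Wishart matrices. Finite rank perturbations of the GUE were treated in [9].
- For a *Hermitian* GUE perturbation of a Wishart matrix, Claeys and Zhang [10] obtained a determinantal deformation of the Bessel process.

We know of no result on the hard edge correlations under an anti-Hermitian perturbation of full rank.

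We find that the model is solvable and that its limit is of a different kind. Take $k$ points at distances of order $\delta$ from the edge, with bounded and well separated imaginary parts. Their $k$-point function exceeds the product of the densities by a factor of order $\delta^{-k(k-1)/2}$. We show that no determinantal process can behave in this way, even with a non-Hermitian kernel.

Section 2 defines the model and section 3 solves it at finite $N$. In section 4 we take the weak limit at fixed integer $a\ge0$ and recover the Bessel and FKS correlations from it. Section 5 identifies the limit as the spectrum of a random operator and proves its universality. Section 6 treats the attraction at the edge.

## 2. The model

Let $W$ and $V$ have sizes $N\times m$ and $N\times n$, where $m=N+a$, $a\ge0$ is an integer and $n\ge N$. All entries are independent standard complex Gaussians, $\langle|W_{ij}|^2\rangle=1$. For $\epsilon>0$ we set
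$$
J=A+iB,\qquad A=WW^\dagger,\qquad B=\epsilon VV^\dagger. \tag{2.1}
$$
At $\epsilon=0$ this is the chGUE in squared variables. The density of $A$ is
$$
p_{N,m}(A)=\frac{\det A^{m-N}\,e^{-\operatorname{tr}A}}{\pi^{N(N-1)/2}\prod_{j=1}^N(m-j)!},\qquad A>0. \tag{2.2}
$$
Since $A$ and $B$ are positive, the eigenvalues of $J$ lie in the open first quadrant. The hard edge of $A$ thus becomes a wall along the imaginary axis. We write $\rho_N(z_1,\dots,z_k)$ for the density of ordered $k$-tuples of distinct eigenvalues.

Given points $z_j=x_j+iy_j$, $j=1,\dots,k$, we will integrate over pairs of Hermitian $k\times k$ matrices with
$$
X_{jj}=x_j,\qquad Y_{jj}=y_j,\qquad Y_{ij}=-iX_{ij}\quad(i<j), \tag{2.3}
$$
using the measure $d'X=\prod_{i<j}d^2X_{ij}$. These conditions say that $X+iY$ is upper triangular with diagonal $z_1,\dots,z_k$. We also put
$$
Z=\operatorname{diag}(z_1,\dots,z_k,\bar z_1,\dots,\bar z_k),\qquad \sigma=\operatorname{diag}(1_k,-1_k),\qquad G_k=\prod_{j=0}^{k-1}j!,
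$$
and denote the Vandermonde determinant by $\Delta$. Finally, $dU$ is the normalized Haar measure on $U(2k)$. If $F$ is holomorphic on $GL(2k,\mathbb C)$, then $\int dU\,F(cU)$ does not depend on $c\ne0$, so $U$ may be rescaled freely.

## 3. The solution at finite $N$

We split off $k$ eigenvalues by a partial Schur decomposition. This method goes back to Edelman, Kostlan and Shub [11], and its combination with a Grassmann integral follows Maltsev and Osman [12]. For a density $p(J)$ invariant under unitary conjugation, [12, Corollary 4.2] reads
$$
\rho_N(z_1,\dots,z_k)=\prod_{j=1}^k\frac{\pi^{N-j}}{(N-j)!}\;|\Delta(z)|^2\int dT\,dJ_{12}\,dJ'\;
p\begin{pmatrix}T&J_{12}\\0&J'\end{pmatrix}\prod_{j=1}^k|\det(z_j-J')|^2. \tag{3.1}
$$
Here $T$ is upper triangular with diagonal $z_j$, $dT$ refers to its entries above the diagonal, and $J'$ has size $N-k$.

Write $T=X+iY$ as in (2.3). The vanishing of the lower left block is solved by
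$$
A=\begin{pmatrix}X&\Omega^\dagger\\ \Omega&A'+\Omega X^{-1}\Omega^\dagger\end{pmatrix},\qquad
B=\begin{pmatrix}Y&-i\Omega^\dagger\\ i\Omega&\epsilon B'+\Omega Y^{-1}\Omega^\dagger\end{pmatrix},
$$
with $X,Y,A',B'>0$ and $\Omega$ arbitrary. The density $p(J)$ is $4^{-N(N-1)/2}$ times the product of the densities of $A$ and $B$. Passing to the entries of $A$ and $B$ in (3.1) returns a factor 4 for each pair $i<j$, so these factors cancel.

The Wishart density factorizes:
$$
p_{N,m}(A)=p_{k,m}(X)\;p_{N-k,m-k}(A')\;\frac{e^{-\operatorname{tr}\Omega X^{-1}\Omega^\dagger}}{(\pi^k\det X)^{N-k}}.
$$
The density of $B$ factorizes in the same way, with $\epsilon Y$ replacing $X$ in the last factor. Hence $A'$ and $B'$ are again Wishart matrices. The two Gaussian factors in $\Omega$ combine into a Gaussian measure of total mass $[\pi^k\det(X+\epsilon Y)]^{k-N}$.

Let $t_1,\dots,t_k>0$ be the eigenvalues of $X^{-1}Y$, and write $X=C^\dagger C$, $Y=C^\dagger\operatorname{diag}(t_l)\,C$. Under the normalized Gaussian measure the entries of $\Omega C^{-1}$ are independent, with variance $(1+1/\epsilon t_l)^{-1}$ in column $l$. Therefore
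$$
J'=A'+i\epsilon B'+\Omega(X^{-1}+iY^{-1})\Omega^\dagger
\;\overset{d}{=}\;A'+i\epsilon B'+\sum_{l=1}^k d_l\,\varphi_l\varphi_l^\dagger,\qquad
d_l=\frac{\epsilon(t_l+i)}{1+\epsilon t_l}, \tag{3.2}
$$
with independent standard Gaussian vectors $\varphi_l$. The matrices $A'$ and $i\epsilon B'$ are sums of the same type, with $m-k$ coefficients equal to $1$ and $n-k$ equal to $i\epsilon$.

For any such sum $J'=\sum_l d_l\varphi_l\varphi_l^\dagger$ of size $M$ we claim that
$$
\Big\langle\prod_{j=1}^k|\det(z_j-J')|^2\Big\rangle=h_M\int dU\,\frac{e^{\operatorname{tr}ZU}}{\det U^{M}}\prod_l\det(1-D_lU),\qquad
h_M=\prod_{j=0}^{2k-1}\frac{(M+j)!}{j!}, \tag{3.3}
$$
where $D_l=\operatorname{diag}(d_l1_k,\bar d_l1_k)$. This is an instance of fermionic bosonization [13], and we include the short proof.

Write the $2k$ determinants as Grassmann integrals over vectors $\psi_f,\bar\psi_f$ and average over the $\varphi_l$. The left side becomes the Grassmann integral of $e^{\operatorname{tr}ZS}\prod_l\det(1-D_lS)$, where $S_{fg}=\bar\psi_f\cdot\psi_g$. For any matrix $K$ the Grassmann integral of $e^{\operatorname{tr}KS}$ is $\det K^M$. On the other hand,
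$$
h_M\int dU\,\det U^{-M}e^{\operatorname{tr}KU}=\det K^M. \tag{3.4}
$$
Indeed, $e^{\operatorname{tr}KU}$ is the sum of all Schur functions of $KU$, each divided by its hook product. Only the rectangular partition $(M^{2k})$ survives the integration, and its hook product is $h_M$. Differentiating at $K=0$ shows that the two integrals agree on all polynomials, which gives (3.3).

Inserting (3.2) and (3.3) with $M=N-k$ into (3.1) proves our first result.

**Theorem 1.** *Let $m,n\ge N\ge k\ge1$ and $\epsilon>0$. For $z_j$ in the open first quadrant,*
$$
\begin{aligned}
\rho_N(z_1,\dots,z_k)={}&\frac{|\Delta(z)|^2}{G_{2k}}\prod_{j=1}^k\frac{(N+j-1)!}{(m-j)!}
\int_{X,Y>0}d'X\;\frac{\det X^{a}\,e^{-\operatorname{tr}X}\;\epsilon^{-k^2}p_{k,n}(Y/\epsilon)}{\prod_{l=1}^k(1+\epsilon t_l)^{N-k}}\\
&\times\int dU\,\frac{e^{\operatorname{tr}ZU}}{\det U^{N-k}}\det(1-U)^{m-k}\det(1-i\epsilon\sigma U)^{n-k}\prod_{l=1}^k\det(1-D_lU),
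\end{aligned}\tag{3.5}
$$
*where the $t_l$ are the eigenvalues of $X^{-1}Y$ and the $d_l$ are given by (3.2).*

## 4. The weak non-Hermiticity limit

The smallest eigenvalues of $A$ are of order $1/N$. The matrix $B$ has mean $\epsilon n$, which only shifts the spectrum, and its entries fluctuate on the scale $\epsilon\sqrt n$. We therefore fix $a$ and $\alpha>0$, let $n\ge N$ be arbitrary, and set
$$
\epsilon=\frac{\alpha}{N\sqrt n},\qquad z_j=i\epsilon n+\frac{\xi_j}{N}. \tag{4.1}
$$
From now on $\xi_j=x_j+iy_j$, and $\Xi$ denotes the matrix $Z$ built from the $\xi_j$.

In (3.5) substitute $X\to X/N$, $Y\to\epsilon n+Y/N$ and $U\to NU$. The new $X,Y$ obey (2.3) with the new $x_j,y_j$. If the $\xi_j$ stay bounded, then $X>0$ confines $X$ and $Y$ to a bounded set. The positivity of $\epsilon n+Y/N=\epsilon n\,(1+Y/\alpha\sqrt n)$ is then automatic for large $N$. Stirling's formula and the expansion of the logarithm give, uniformly,
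$$
\begin{aligned}
\prod_{j=1}^k\frac{(N+j-1)!}{(m-j)!}&\sim N^{k^2-ka},\\
\epsilon^{-k^2}p_{k,n}\big(n+\sqrt n\,Y/\alpha\big)&\sim\frac{N^{k^2}\,e^{-\operatorname{tr}Y^2/2\alpha^2}}{(2\pi)^{k/2}\pi^{k(k-1)/2}\alpha^{k^2}},\\
\det(NU)^{k-N}\det(1-NU)^{m-k}&\sim N^{2ka}\det U^a\,e^{-\operatorname{tr}U^{-1}},\\
e^{N\operatorname{tr}ZU}\det\big(1-i\alpha n^{-1/2}\sigma U\big)^{n-k}&\sim e^{\operatorname{tr}\Xi U+\frac{\alpha^2}2\operatorname{tr}(\sigma U)^2}.
\end{aligned}\tag{4.2}
$$

The factors containing $t_l$ need more care, because $X$ may be nearly singular. Put $s_l=N\epsilon t_l$. By the min–max principle, the $s_l$ equal the eigenvalues of $\alpha^2X^{-1}$ up to factors $1+O(n^{-1/2})$, uniformly in $X$. Moreover
$$
Nd_l=\frac{s_l+i\alpha n^{-1/2}}{1+s_l/N}.
$$
For bounded $s_l$ it follows that
$$
(1+s_l/N)^{k-N}\det(1-ND_lU)-e^{-s_l}\det(1-s_lU)\;\longrightarrow\;0.
$$
The first term is at most a constant times $(1+s_l)^{2k}(1+s_l/N)^{k-N}$. This is uniformly small when $s_l$ and $N$ are both large, so the convergence is uniform over all $s_l>0$. The function $e^{-s}\det(1-sU)$ is uniformly continuous in $\ln s$, so we may replace the $s_l$ by the eigenvalues of $\alpha^2X^{-1}$.

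The Vandermonde factor and $d'X$ each contribute $N^{-k(k-1)}$, and $\det X^a$ contributes $N^{-ka}$. Together with (4.2) the total power is $N^{2k}$. With the abbreviation
$$
d\mu_a(U)=dU\,\det U^a\,\exp\operatorname{tr}\Big[\Xi U-U^{-1}+\frac{\alpha^2}{2}(\sigma U)^2\Big]
$$
we have proved the following.

**Theorem 2.** *Fix an integer $a\ge0$ and $\alpha>0$. In the scaling (4.1) with $n\ge N\to\infty$, the functions $N^{-2k}\rho_N$ converge, uniformly for $\xi_j$ in bounded subsets of the right half-plane, to*
$$
\begin{aligned}
\rho_S(\xi_1,\dots,\xi_k)={}&\frac{|\Delta(\xi)|^2}{G_{2k}}\prod_{j=1}^k\frac{e^{-y_j^2/2\alpha^2}}{\sqrt{2\pi}\,\alpha}
\int_{X>0,\;X_{jj}=x_j}\;\prod_{i<j}\frac{d^2X_{ij}\,e^{-|X_{ij}|^2/\alpha^2}}{\pi\alpha^2}\\
&\times\det X^a\,e^{-\alpha^2\operatorname{tr}X^{-1}}\int d\mu_a(U)\,\det\big(1-\alpha^2X^{-1}\otimes U\big).
\end{aligned}\tag{4.3}
$$

For $k=1$ there is no integral over $X$. Write $U$ as a phase $u$ times an $SU(2)$ matrix, whose first entry $p+iq$ is uniform in the unit disc. The microscopic density becomes
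$$
\begin{aligned}
\rho_S(x+iy)={}&\frac{x^a\,e^{-\alpha^2/x-y^2/2\alpha^2}}{\sqrt{2\pi}\,\alpha}\oint\frac{du\,u^{2a}}{2\pi i\,u}\int_{p^2+q^2<1}\frac{dp\,dq}{\pi}\\
&\times\Big(1-\frac{2\alpha^2up}{x}+\frac{\alpha^4u^2}{x^2}\Big)\,e^{2p(xu-1/u)-2qyu+\alpha^2u^2(1-2q^2)}.
\end{aligned}
$$
We now recover two known classes from (4.3). Both limits also check its normalization for every $k$.

**The Hermitian limit.** Fix $x_j>0$, put $y_j=\alpha\eta_j$ and let $\alpha\to0$. The second line of (4.3) is bounded, and the Gaussian measure forces $X$ to be diagonal. Thus $\alpha^k\rho_S$ tends to a product of standard Gaussian densities in the $\eta_j$, times
$$
G_{2k}^{-1}\,\Delta(x)^2\prod_jx_j^a\int d\mu_a(U)\Big|_{\alpha=0}. \tag{4.4}
$$
The $k$-point function of $A$ itself is
$$
\Delta(x)^2\prod_{j=1}^k\frac{x_j^ae^{-x_j}}{(N-j)!\,(m-j)!}\;\Big\langle\prod_{j=1}^k\det(x_j-A')^2\Big\rangle.
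$$
By (3.3) and (4.2), its hard edge limit is also (4.4). That limit is the Bessel determinant [14], so
$$
\lim_{\alpha\to0}\alpha^k\rho_S=\prod_{j=1}^k\frac{e^{-\eta_j^2/2}}{\sqrt{2\pi}}\;\det_{i,j}\Big[\int_0^1dt\,J_a(2\sqrt{tx_i})\,J_a(2\sqrt{tx_j})\Big]. \tag{4.5}
$$

**The bulk limit.** Fix $b>0$, put $\xi_j=\alpha^2/b^2+\alpha\zeta_j$ with $\eta_j=\operatorname{Im}\zeta_j$, and let $\alpha\to\infty$. Rescale $U\to bU/\alpha$ and $X_{ij}\to\alpha X_{ij}$ for $i<j$. The $U$ integral then has the oscillating factor $e^{\omega\operatorname{tr}(U-U^{-1})}$, with $\omega=\alpha/b$.

Its critical manifolds are $U=iQ$, where $Q$ is a Hermitian involution of signature $(p,q)$. They are nondegenerate and have codimension $p^2+q^2$, so $p=q=k$ dominates. For a smooth amplitude $\phi$, Weyl's integration formula and stationary phase give
$$
\int dU\,e^{\omega\operatorname{tr}(U-U^{-1})}\phi(U)=\frac{G_k^2}{(2\pi)^k}\Big(\frac2\omega\Big)^{k^2}\big(\langle\phi(iQ)\rangle+o(1)\big), \tag{4.6}
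$$
with $Q$ uniformly distributed of signature $(k,k)$.

Expand the last determinant in (4.3) in monomials of $U$. Apart from the term $1$, each coefficient is a negative power of $\alpha$ times a polynomial in $\alpha^2X^{-1}$. Such polynomials are bounded after multiplication by $e^{-\alpha^2\operatorname{tr}X^{-1}}$, so by (4.6) these terms are negligible. By dominated convergence, the average of $\det(b^2X/\alpha^2)^a\,e^{-\alpha^2\operatorname{tr}X^{-1}}$ over $X$ tends to $e^{-kb^2}$.

The diagonal blocks of $Q$ are $u\lambda u^\dagger$ and $-v\lambda v^\dagger$. Here $u,v$ are independent Haar matrices in $U(k)$, and the diagonal matrix $\lambda$ has density $G_{2k}\Delta(\lambda)^2/(2^{k^2}k!\,G_k^4)$ on $[-1,1]^k$. We have $\det(iQ)=1$ and $\operatorname{tr}(\sigma Q)^2=4\operatorname{tr}\lambda^2-2k$. The Harish-Chandra–Itzykson–Zuber integrals over $u$ and $v$, followed by Andréief's identity, give for the remaining amplitude
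$$
\langle\phi(iQ)\rangle=\frac{e^{kb^2}G_{2k}}{2^{k^2}G_k^2\,b^{k(k-1)}|\Delta(\zeta)|^2}\det_{i,j}\Big[\int_{-1}^1d\lambda\,e^{-2b^2\lambda^2+ib\lambda(\zeta_i-\bar\zeta_j)}\Big].
$$
Collecting the factors, we obtain
$$
\lim_{\alpha\to\infty}\alpha^{2k}\rho_S=\det_{i,j}\Big[\frac{e^{-(\eta_i^2+\eta_j^2)/4}}{(2\pi)^{3/2}}\int_{-b}^{b}dt\,e^{-2t^2+it(\zeta_i-\bar\zeta_j)}\Big]. \tag{4.7}
$$
These are the FKS correlations [1]. For $b\to\infty$ they become those of the Ginibre ensemble.

## 5. The limiting operator and universality

Let $0<\lambda_1<\lambda_2<\dots$ be the Bessel process with the kernel in (4.5), and let $\Lambda=\operatorname{diag}(\lambda_j)$. Let $H$ be an independent infinite GUE matrix with $\langle|H_{ij}|^2\rangle=1$. We show that (4.3) describes the spectrum of $\Lambda+i\alpha H$, and that many other models have this limit.

Consider independent Hermitian $N\times N$ matrices $A_N>0$ and $B_N$, at least one of which has a unitarily invariant law. Denote the increasing eigenvalues of $NA_N$ by $\lambda_j^{(N)}$. We assume:

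**(A)** For each $r$, $(\lambda^{(N)}_1,\dots,\lambda^{(N)}_r)$ converges in law to $(\lambda_1,\dots,\lambda_r)$. For each $\delta>0$,
$$
\lim_{r\to\infty}\limsup_{N\to\infty}\ \mathbb P\Big(\sum_{j>r}1/\lambda_j^{(N)}>\delta\Big)=0.
$$

**(B)** In probability, $\operatorname{tr}B_N\to0$, $\operatorname{tr}B_N^2\to\alpha^2$ and $\|B_N\|\to0$.

The matrix $A_N=WW^\dagger$ satisfies (A). The first part is the usual hard edge limit [14]. For the second, let $A^{(r)}$ be a principal submatrix of size $N-r$. Interlacing and the mean of an inverse Wishart matrix give
$$
\Big\langle\sum_{j>r}1/\lambda_j^{(N)}\Big\rangle\le\frac1N\big\langle\operatorname{tr}(A^{(r)})^{-1}\big\rangle=\frac{N-r}{N(a+r)}\le\frac1r.
$$
By Fatou's lemma this also shows that $\sum_j1/\lambda_j<\infty$ almost surely.

The matrix $B_N=\epsilon(VV^\dagger-n)$, with $\epsilon$ as in (4.1), satisfies (B). Indeed, the trace and the norm of $VV^\dagger-n$ are $O(\sqrt{nN})$ in probability, while $\operatorname{tr}(VV^\dagger-n)^2/nN^2\to1$.

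Since $\sum_j1/\lambda_j<\infty$, the operators $L=\Lambda^{-1/2}$ and $K=\alpha LHL$ on $\ell^2$ are almost surely Hilbert–Schmidt, and $K$ is Hermitian. We define
$$
(\Lambda+i\alpha H)^{-1}=L\,(1+iK)^{-1}L, \tag{5.1}
$$
which is of trace class. Let $\mathcal P_{a,\alpha}$ be the point process formed by the reciprocals of its nonzero eigenvalues.

We turn to the convergence. Removing the trace of $B_N$ shifts the eigenvalues of $N(A_N+iB_N)$ by $i\operatorname{tr}B_N\to0$ and preserves (B), so we may take $B_N$ traceless. These eigenvalues have the same law as those of $\Lambda_N+iH_N$, where $\Lambda_N=\operatorname{diag}(\lambda_j^{(N)})$, $H_N=N\,O^\dagger B_NO$, and $O$ is an independent Haar unitary.

The first $r$ columns of $O$ can be written as $\Phi(\Phi^\dagger\Phi)^{-1/2}$, with $\Phi$ an $N\times r$ Gaussian matrix, and $\Phi^\dagger\Phi/N\to1$. In the eigenbasis of $B_N$, with eigenvalues $\beta_l$,
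$$
\Phi^\dagger B_N\Phi=\sum_l\beta_l\,(\chi_l\chi_l^\dagger-1),
$$
where the $\chi_l\in\mathbb C^r$ are independent standard Gaussian vectors. By (B) and Lindeberg's theorem, the $r\times r$ corner of $H_N$ converges in law to that of $\alpha H$. This is the Gaussian case of a theorem of Olshanski and Vershik [15].

Put $L_N=\Lambda_N^{-1/2}$ and $K_N=L_NH_NL_N$, extended by zero to $\ell^2$. Given $B_N$, every entry of $H_N$ has second moment at most $\frac{N^2}{N^2-1}\operatorname{tr}B_N^2$. If $K_N^{(r)}$ is the $r\times r$ corner of $K_N$, averaging over $O$ therefore gives
$$
\big\langle\|K_N-K_N^{(r)}\|_{HS}^2\big\rangle_O\le4\operatorname{tr}B_N^2\;\sum_{j}\frac1{\lambda_j^{(N)}}\;\sum_{j>r}\frac1{\lambda_j^{(N)}}.
$$
By (A) and (B), the right side tends to zero in probability as $N\to\infty$ and then $r\to\infty$. Together with the convergence of the corners, this shows that $(L_N,K_N)\to(L,K)$ in law for the Hilbert–Schmidt norm.

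Since $\|(1+iK)^{-1}\|\le1$, the right side of (5.1) is continuous in $(L,K)$ for the trace norm. Hence $\det(1-\xi L_N(1+iK_N)^{-1}L_N)$ converges in law, locally uniformly in $\xi$, to the Fredholm determinant of (5.1). Its zeros are the eigenvalues of $\Lambda_N+iH_N$, and they converge by Hurwitz's theorem.

Finally, apply this to the model (2.1). By Theorem 2, all moments of the number of points in a bounded set are bounded in $N$. By uniform integrability, the correlation functions of the limit are then the limits of the correlation functions. We have proved:

**Theorem 3.** *Fix an integer $a\ge0$ and $\alpha>0$. The process $\mathcal P_{a,\alpha}$ has the correlation functions (4.3). If $A_N>0$ and $B_N$ are independent Hermitian matrices satisfying (A) and (B), and one of them is unitarily invariant, then the eigenvalues of $N(A_N+iB_N)$ converge in law, in the vague topology, to $\mathcal P_{a,\alpha}$.*

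In particular, the theorem covers $WW^\dagger+iB_N$ for every independent $B_N$ obeying (B). The perturbation may even be deterministic, for example $B_N=\alpha N^{-1/2}\operatorname{diag}(1,-1,1,\dots)$.

## 6. Attraction at the wall

We first need to know that the $U$ integral does not vanish on the wall. Let
$$
\mathcal Z_k^{(a)}(\xi_1,\dots,\xi_k)=\int d\mu_a(U).
$$
Apply (3.3) with $M=N$ to both $J$ and $A$. By (3.4) we have $\int dU\det U^ae^{-\operatorname{tr}U^{-1}}=1/h_a$. The expansions in (4.2) then give, in the scaling (4.1),
$$
\frac{\big\langle\prod_{j=1}^k|\det(z_j-J)|^2\big\rangle}{\langle\det A^{2k}\rangle}\;\longrightarrow\;h_a\,\mathcal Z_k^{(a)}(\xi_1,\dots,\xi_k).
$$
If $z_j$ is purely imaginary, then $J-z_j=A+iE$ with $E$ Hermitian, and
$$
|\det(A+iE)|=\det A\;\big|\det(1+iA^{-1/2}EA^{-1/2})\big|\ge\det A.
$$
Consequently, for all real $y_j$ and all integers $a\ge0$,
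$$
\mathcal Z_k^{(a)}(iy_1,\dots,iy_k)\ge1/h_a>0. \tag{6.1}
$$

Now let $\delta\to0$, with the $y_j$ bounded and the $x_j/\delta$ in a compact subset of $(0,\infty)$. Since $\|X\|\le\operatorname{tr}X=O(\delta)$, we have uniformly
$$
\det(1-\alpha^2X^{-1}\otimes U)=\alpha^{4k^2}\det X^{-2k}\,\det U^k\,(1+O(\delta)).
$$
By (6.1), the $U$ integral in (4.3) therefore equals
$$
\alpha^{4k^2}\det X^{-2k}\,\mathcal Z_k^{(a+k)}(iy_1,\dots,iy_k)\,(1+O(\delta)).
$$
The Gaussian factors in the $X_{ij}$ tend to $1$.

After scaling $X$ by $\delta$, the remaining integral is of Laplace type, with large parameter $\alpha^2/\delta$. Its domain is bounded and convex. The function $\operatorname{tr}X^{-1}$ is strictly convex there, and $e^{-\operatorname{tr}X^{-1}}$ dominates every negative power of $\det X$ at the boundary. Around the diagonal matrix,
$$
\operatorname{tr}X^{-1}=\sum_j\frac1{x_j}+\sum_{i<j}\frac{x_i+x_j}{x_i^2x_j^2}\,|X_{ij}|^2+\dots,
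$$
so this is the unique minimum and it is nondegenerate. Laplace's method gives, uniformly in the stated range,
$$
\rho_S(\xi_1,\dots,\xi_k)\sim\frac{\alpha^{2k^2+k}\,\mathcal Z_k^{(a+k)}(iy_1,\dots,iy_k)}{(2\pi)^{k/2}\,G_{2k}}\;
\prod_{j=1}^kx_j^{a-2}e^{-\alpha^2/x_j-y_j^2/2\alpha^2}\;\prod_{i<j}\frac{|\xi_i-\xi_j|^2}{x_i+x_j}. \tag{6.2}
$$
The density thus vanishes at the wall with an essential singularity. If the $y_j$ stay a fixed distance apart, then (6.1) and (6.2) imply
$$
g_k:=\frac{\rho_S(\xi_1,\dots,\xi_k)}{\rho_S(\xi_1)\cdots\rho_S(\xi_k)}\;\asymp\;\delta^{-k(k-1)/2}. \tag{6.3}
$$
An eigenvalue close to the wall is rare, but it makes a second one much more likely.

Already $g_2>1$ excludes a Hermitian kernel. To exclude all kernels, suppose that $\rho_S(\xi_1,\dots,\xi_k)=\det[\mathcal K(\xi_i,\xi_j)]$ almost everywhere for $k\le4$, with some complex function $\mathcal K$. For each small $\delta$ choose four points with $x_j\in[\delta,2\delta]$ and $y_j\in[2j,2j+1]$, such that the identity holds for all their subsets. Put $\kappa_{ij}=\mathcal K(\xi_i,\xi_j)/\rho_S(\xi_i)$. Then $\kappa_{ii}=1$, and the principal minors of $\kappa$ are the ratios (6.3). We estimate the cycles of $\kappa$ in order of length.

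1. From $g_2=1-\kappa_{ij}\kappa_{ji}$ we get $|\kappa_{ij}\kappa_{ji}|\asymp\delta^{-1}$ for $i\ne j$.
2. The two 3-cycles on a triple of points have sum $g_3+O(\delta^{-1})=O(\delta^{-3})$. Their product is a product of three 2-cycles, hence also $O(\delta^{-3})$. So each 3-cycle is $O(\delta^{-3})$.
3. Every 4-cycle is a product of two 3-cycles divided by a 2-cycle. For example,
$$
\kappa_{12}\kappa_{23}\kappa_{34}\kappa_{41}=\frac{(\kappa_{12}\kappa_{23}\kappa_{31})(\kappa_{13}\kappa_{34}\kappa_{41})}{\kappa_{13}\kappa_{31}}=O(\delta^{-5}).
$$

Expanding the determinant in cycles gives $g_4=O(\delta^{-5})$. This contradicts $g_4\asymp\delta^{-6}$, and proves our last result.

**Theorem 4.** *Fix an integer $a\ge0$ and $\alpha>0$. As the $x_j$ tend to zero at comparable rates with the $y_j$ bounded, the correlation functions of $\mathcal P_{a,\alpha}$ satisfy (6.2). The process $\mathcal P_{a,\alpha}$ is not determinantal: no kernel, Hermitian or not, reproduces its first four correlation functions.*

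The ratios $g_k$ are unchanged by a smooth invertible change of the spectral variable. No such change can therefore turn $\mathcal P_{a,\alpha}$ into the determinantal hard edge process of [3, 5].

## 7. Conclusions

With independent Gaussian weights, the matrix suggested in [2] can be solved, and it does not belong to the class that was later found for QCD. The hard edge of the chGUE thus has a second weakly non-Hermitian deformation. It is the spectrum of $\Lambda+i\alpha H$, its correlation functions are (4.3), and it is the limit of all additive perturbations covered by Theorem 3. Its limiting cases (4.5) and (4.7) are determinantal, although the process itself is not.

We have treated only integer $a$. For other values the factor $\det(1-U)^{m-k}$ has a branch cut, which obstructs the rescaling of $U$ in section 4. We have also not treated real or quaternion matrices, or perturbations with a few eigenvalues of order one, which violate (B).

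## References

[1] Y. V. Fyodorov, B. A. Khoruzhenko and H.-J. Sommers, Phys. Rev. Lett. 79 (1997) 557.

[2] G. Akemann, *The solution of a chiral random matrix model with complex eigenvalues*, hep-th/0204246.

[3] J. C. Osborn, Phys. Rev. Lett. 93 (2004) 222001.

[4] G. Akemann, *The complex Laguerre symplectic ensemble of non-Hermitian matrices*, hep-th/0507156.

[5] Y. Ameur and S.-S. Byun, *Almost-Hermitian random matrices and bandlimited point processes*, arXiv:2101.03832.

[6] A. Jarosz and M. A. Nowak, *A novel approach to non-Hermitian random matrix models*, math-ph/0402057.

[7] P. Bousseyroux and M. Potters, *Spectral boundaries of deterministic matrices deformed by rotationally invariant random non-Hermitian ensembles*, arXiv:2602.16878.

[8] R. Kozhan, *Rank one non-Hermitian perturbations of Hermitian β-ensembles of random matrices*, arXiv:1510.04456.

[9] Y. V. Fyodorov and B. A. Khoruzhenko, Phys. Rev. Lett. 83 (1999) 65.

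[10] T. Claeys and J. Zhang, *Biorthogonal ensembles of derivative type*, arXiv:2601.18427.

[11] A. Edelman, E. Kostlan and M. Shub, J. Amer. Math. Soc. 7 (1994) 247.

[12] A. Maltsev and M. Osman, *Bulk universality for complex non-Hermitian matrices with independent and identically distributed entries*, arXiv:2310.11429.

[13] N. Kawamoto and J. Smit, Nucl. Phys. B 192 (1981) 100; P. Littelmann, H.-J. Sommers and M. R. Zirnbauer, Commun. Math. Phys. 283 (2008) 343.

[14] P. J. Forrester, Nucl. Phys. B 402 (1993) 709.

[15] G. Olshanski and A. Vershik, *Ergodic unitarily invariant measures on the space of infinite Hermitian matrices*, Amer. Math. Soc. Transl. Ser. 2, 175 (1996) 137.
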